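\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Oracle Property for Penalized Weighted
Buckley--James Estimation with Clustered Failure Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variable selection for clustered, right-censored failure times with sampling
weights can be based on a penalized Buckley--James equation. Chen, Tang, Chiou
and Chen stated an oracle property for this method and derived it from the
large sample theory of Lai and Ying. We give a short proof whose only outside
ingredients are the inequalities of Bernstein and Hardy and the Lindeberg
central limit theorem. The estimating function is rewritten exactly as a
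weighted log-rank statistic. One concentration bound and integration by parts
then reduce it, uniformly near the true parameter, to a linear term plus a sum
of independent cluster contributions. Existence, sparsity and the
characterization of the solution are obtained as originally stated. Asymptotic
normality is obtained with corrected matrices, and we show that the corrections
are necessary.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Cohort studies often record several failure times per subject and measure
covariates only on a weighted subsample. The accelerated failure time model is
attractive for such data because its coefficients act directly on the log
failure time. Buckley and James \cite{BJ} fitted it by least squares, imputing
the censored responses from a Kaplan--Meier estimator. Jin et al.\ \cite{JLY}
turned this into a stable iteration, and Chiou et al.\ \cite{CKKY} added a
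working covariance matrix for clusters. Chen et al.\ \cite{CTCC} incorporated
sampling weights and the SCAD penalty of Fan and Li \cite{FL}. Their main result
is that each step of the resulting iteration has the oracle property.

The difficulty lies in the unpenalized estimating function, which is
discontinuous and involves the tail of a Kaplan--Meier estimator. The argument in
\cite{CTCC} first bounds that estimator and its increments in the regression
parameter, using the weighted empirical process results of Yang \cite{Yang}. It
then applies the stochastic integral theory of Lai and Ying \cite{LY88},
differentiates a deterministic version of the estimating function, and quotes a
central limit theorem for independent observations from \cite{LY91}. A second line
of work starts from the equivalence, due to Ritov \cite{Ritov}, between
Buckley--James equations and the rank equations of Tsiatis \cite{Tsiatis}; see
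Satten et al.\ \cite{SLZS} for recent exact identities of this kind. Nan et al.\
\cite{NKY} linearized weighted rank equations by Donsker class methods, assuming
identically distributed data, bounded weight functions and a risk probability
bounded away from zero.

In this article we prove the result of \cite{CTCC} without any of these theories.
We use a weighted form of Ritov's identity, in which the Kaplan--Meier estimator
enters only through the weight of a log-rank statistic. The hazard cancels from
that statistic whatever the weight is. Consequently the Kaplan--Meier estimator
needs only a crude error bound, with no expansion and no control of its increments
in the parameter. Linearity and normality come out of one calculation, and
dependence within clusters needs no separate treatment. The other devices are also
classical. The concentration bound is the grid argument of Bahadur \cite{Bahadur},
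our moving average replaces the partition used by Lo and Singh \cite{LS}, the
$L^2$ bounds are familiar from Efron and Johnstone \cite{EJ}, and the penalty is
handled as in \cite{FL}. One part of the original statement, the formula for the
normal limit, is false as printed, and we prove it in corrected form.

Section~\ref{sec:2} defines the estimating function. Section~\ref{sec:3} states
the theorems and compares them with the originals, and Section~\ref{sec:4}
discusses their scope. All proofs are in the Appendix.

\section{Buckley--James estimation with sampling weights}\label{sec:2}

There are $n$ independent clusters of fixed size $K$, and $j=(i,k)$ denotes member
$k$ of cluster $i$. Its log failure time is $T_j=X_j\beta_0+\eps_j$, where $X_j$
is the $k$th row of the $K\times p$ matrix $\mathbf X_i$. Every error has
distribution function $F$, with arbitrary dependence inside a cluster. The log
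censoring time $C_j$ is independent of $T_j$. We observe $Y_j=T_j\wedge C_j$ and
$\Delta_j=I(T_j<C_j)$. Member $j$ carries the weight $\omega_j=\omega_i$ of its
cluster. As in \cite{CTCC}, covariates and weights are treated as nonrandom.

Let $\bar{\mathbf X}=\sum_i\omega_i\mathbf X_i/\sum_i\omega_i$. For a $K\times K$
matrix $V$, let $z_j$ be the $k$th column of
$(\mathbf X_i-\bar{\mathbf X})^\top V$. Then $\sum_j\omega_jz_j=0$. For a trial
value $b$, put
\[
e_j(b)=Y_j-X_jb,\qquad N_j^b(t)=\Delta_jI\{e_j(b)\le t\},\qquad
R_j^b(t)=I\{e_j(b)\ge t\}.
\]
We write $e_j,N_j,R_j$ when $b=\beta_0$, and we set $0/0=0$. Let $\alpha_j$ stand
for any of $1$, $z_j$, $X_j$, $z_jX_j$, and define
\[
\hat r_\alpha=\frac1n\sum_j\omega_j\alpha_jR_j^b,\qquad
\hat z=\frac{\hat r_z}{\hat r_1},\qquad
\hat H(t)=\int_{-\infty}^t\frac{\sum_j\omega_j\dif N_j^b}{n\hat r_1},\qquad
\hat S(t)=\prod_{s\le t}\{1-\mathrm d\hat H(s)\}.
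\]
Thus $\hat S$ is the pooled weighted Kaplan--Meier estimator. The imputed
probability that error $j$ exceeds $u$ is
\[
\hat P_j(u)=I\{u<e_j(b)\}
+(1-\Delta_j)\,I\{u\ge e_j(b)\}\,\hat S(u)/\hat S\{e_j(b)\}.
\]

The theorems of \cite{CTCC} use the tail modification of \cite{LY91}. Fix $c>0$,
$\gamma>0$ and a Lipschitz function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on
$(-\infty,0]$ and $1$ on $[1,\infty)$. The estimating function is
\begin{equation}\label{eq:U}
U_n(b)=\int\hat\rho(u)\sum_j\omega_jz_j\hat P_j(u)\dif u,\qquad
\hat\rho=\varphi(n^\gamma\hat r_1-c).
\end{equation}
This is the function displayed in the proof of Lemma~2 of \cite{CTCC}, with its
first term integrated by parts. That paper uses a left-continuous version of
$\hat S$ with one factor per individual. The difference matters only at ties, and
our proof covers both versions.

\section{Variable selection by penalization}\label{sec:3}

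\subsection{Penalized estimating equation}

Let $b$ be an initial estimator and $\hat\Omega$ the estimated working covariance
matrix, and take $V=\hat\Omega^{-1}$. One step of the iteration solves
$\tilde U_n(\beta,b)=0$ for $\beta$, where
\[
U_n(\beta,b)=U_n(b)+n\hat D(b-\beta),\qquad
\tilde U_{nl}(\beta,b)=U_{nl}(\beta,b)-np'_{\lambda_n}(|\beta_l|)\sgn(\beta_l),
\quad l=1,\dots,p,
\]
and $\hat D=n^{-1}\sum_i\omega_i(\mathbf X_i-\bar{\mathbf X})^\top
\hat\Omega^{-1}(\mathbf X_i-\bar{\mathbf X})$. We call $\beta$ an
\emph{approximate solution} if
\begin{equation}\label{eq:sol}
\tilde U_{nl}(\beta,b)=0\ \text{ when }\beta_l\ne0,\qquad
|U_{nl}(\beta,b)|\le n\lambda_n\ \text{ when }\beta_l=0.
\end{equation}
Such a point is a zero crossing in the sense of \cite{JLZ,CTCC}.

Write $\beta_0=(\beta_{10}^\top,0^\top)^\top$, where $\beta_{10}$ consists of the
$d$ nonzero coefficients. Subscripts $1$ and $2$ denote the corresponding blocks
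of vectors and matrices. We assume $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.
The derivative of the SCAD penalty equals $\lambda_n$ on $[0,\lambda_n]$, decreases
linearly to zero at a fixed multiple of $\lambda_n$, and vanishes thereafter. We
use only the following consequences, so any penalty that shares them is allowed.
\begin{description}
\item[P1] $p_{\lambda_n}$ is continuously differentiable on $[0,\infty)$, and
$0\le p'_{\lambda_n}\le p'_{\lambda_n}(0)=\lambda_n$.
\item[P2] $\sqrt n\inf\{p'_{\lambda_n}(t):0\le t\le x/\sqrt n\}\to\infty$ for every
$x>0$.
\item[P3] $p''_{\lambda_n}\to0$ uniformly on a fixed neighborhood of each
$|\beta_{0l}|$, $l\le d$.
\end{description}
Let $q_{01}$ have entries $p'_{\lambda_n}(|\beta_{0l}|)\sgn(\beta_{0l})$ and let
$\Lambda_{11}=\operatorname{diag}\{p''_{\lambda_n}(|\beta_{0l}|)\}$, for $l\le d$.
For SCAD both vanish when $n$ is large.

\subsection{Asymptotic properties}

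Put $S=1-F$ and $G_j(t)=\Pr(C_j-X_j\beta_0\ge t)$. In the conditions and
definitions of this subsection, $z_j$ is formed with the matrix
$V=\bar\Omega^{-1}$ of (C8). The conditions are those of \cite{CTCC}.
\begin{description}
\item[C1] The norms $\|\mathbf X_i\|$ are bounded by a constant $C_0$.
\item[C2] $F$ has finite variance and a twice differentiable density $f$ with
$\int(f'/f)^2\dif F<\infty$. For some $v>0$, the function
$\sup_{|s-t|\le v}\{|f'(s)|+|f''(s)|\}$ is integrable in $t$.
\item[C3] For some $\theta>0$, $\E\exp(\theta\eps_j^-)$ and $\E\exp(\theta C_j^-)$
are finite, where $x^-=\max(-x,0)$.
\item[C4] If $v\to0$ and $nv\to\infty$, then
$\sum_j\Pr(t<C_j-X_j\beta\le t+v)=O(nv)$ uniformly in $t$ and $\|\beta\|<B_0$.
\item[C5] For some $t_*$, $\Pr\{e_j(\beta)\ge t_*\}$ is bounded away from zero over
$j$ and $\|\beta\|<B_0$.
\item[C6] The weights are bounded above and bounded away from zero.
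\item[C7] $\sqrt n(b-\beta_0)$ has a normal limit.
\item[C8] The true covariance matrix of a cluster is positive definite, and
$\hat\Omega^{-1}=\bar\Omega^{-1}+O_p(n^{-1/2})$ for a fixed positive definite
$\bar\Omega$.
\item[C9] Where $S(t)>0$, the averages over $n$ of $G_j$, $X_jG_j$,
$\omega_jz_jG_j$ and $\omega_jz_jX_jG_j$, that is, $n^{-1}\sum_j$ of each, converge
to $\Gamma_0$, $\Gamma_1$, $\Gamma_1^\omega$ and $\Gamma_2^\omega$.
\end{description}
We also keep three standing assumptions on which the proofs in \cite{CTCC} rely.
First, $\|\beta_0\|<B_0$. Second, $\hat D$ has a positive definite limit $D$.
(Existence of the limit follows from (C8) and (C9) if the bound in (C3) is uniform,
since then $G_j(t)\to1$ uniformly as $t\to-\infty$.) Third, $\gamma$ is small. We
allow
\[
0<\gamma<1/8 .
\]
This contains the range available in \cite{CTCC}. Its remainder on a ball of radius
$n^{-r}$ is of order $n^{1/2-r/4+3\gamma+\epsilon/2}$, and the ball must contain
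$b$, so that argument needs $r\le1/2$ and $\gamma<1/24$.

On $\{S>0\}$ let $\lambda=f/S$ and $H=-\log S$, and put
$M_j(t)=N_j(t)-H(t\wedge e_j)$. Define the nonrandom functions
\[
r_\alpha=\frac1n\sum_j\omega_j\alpha_jG_jS,\qquad \bar z=\frac{r_z}{r_1},\qquad
\rho=\varphi(n^\gamma r_1-c),\qquad
m_n(t)=\int_t^\infty\rho(u)\frac{S(u)}{S(t)}\dif u .
\]
The slope matrix, the cluster contributions and their covariance are
\[
A_n=\int m_n(r_{zX}-\bar zr_X)\lambda'\dif t,\qquad
\psi_i=-\omega_i\sum_{k=1}^K\int m_n(z_{ik}-\bar z)\dif M_{ik},\qquad
B_n=\frac1n\sum_i\operatorname{Var}(\psi_i).
\]

\begin{theorem}\label{th1}
Under the conditions above, with probability tending to one there is an approximate
solution $\hat\beta$, and it can be chosen so that
$\|\hat\beta-\beta_0\|=O_p(a_n)$, where
$a_n=n^{-1/2}+\max_{l\le d}p'_{\lambda_n}(|\beta_{0l}|)$.
\end{theorem}

For SCAD, $a_n=n^{-1/2}$ when $n$ is large, so the next theorem applies to this
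solution.

\begin{theorem}\label{th2}
Under the same conditions, every $\sqrt n$-consistent approximate solution
$\hat\beta$ has the following properties.

\noindent(1) $\Pr(\hat\beta_2=0)\to1$.

\noindent(2) With probability tending to one, $\tilde U_{nl}(\hat\beta,b)=0$ for
$l\le d$ and $|n^{-1}\tilde U_{nl}(\hat\beta,b)|\le\lambda_n$ for $l>d$.

\noindent(3) The sequences $A_n$ and $B_n$ are bounded. With $A=A_n$, the vector
\[
W_n=\sqrt n\bigl\{(A_{11}+\Lambda_{11})(\hat\beta_1-\beta_{10})+q_{01}
+(A_{11}-D_{11})(b_1-\hat\beta_1)+(A_{12}-D_{12})b_2\bigr\}
\]
satisfies
\begin{equation}\label{eq:W}
W_n=n^{-1/2}\sum_i\psi_{i,1}+o_p(1),
\end{equation}
and $W_n\to_dN(0,B_{11})$ along every subsequence on which $B_n$ has a limit $B$.
If $\Gamma_0>0$ on $\{S>0\}$ and the first two limits in (C9) are unchanged when
the factor $\omega_j$ is inserted, then $A_n$ converges to, and may be replaced by,
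\[
A_\omega=\int\Bigl(\Gamma_2^\omega-\frac{\Gamma_1^\omega\Gamma_1}{\Gamma_0}\Bigr)(t)
\Bigl\{\int_t^\infty S(u)\dif u\Bigr\}\dif\lambda(t).
\]
\end{theorem}

The proofs use (C7) only through $b-\beta_0=O_p(n^{-1/2})$. Hence, for SCAD, both
theorems hold at every fixed step of the iteration. From the second step on, $b_2=0$
with probability tending to one, and the last term of $W_n$ disappears.

\subsection{Comparison with the original statement}

Theorem~\ref{th1} and parts (1) and (2) of Theorem~\ref{th2} are the assertions of
\cite{CTCC}. Part (3) differs from the printed version in the signs of
$\Lambda_{11}$ and $q_{01}$, which is immaterial for SCAD, and in two further
respects.

First, the printed covariance is
\[
B_\omega=\int\Bigl(\Gamma_2^\omega-\frac{\Gamma_1^\omega\Gamma_1}{\Gamma_0}\Bigr)(t)
\frac{\{\int_t^\infty S(u)\dif u\}^2}{S(t)}\dif\lambda(t).
\]
It depends only on marginal distributions and so cannot be right. Take $K=2$,
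$p=d=1$, $X_{ik}=(-1)^i$, $\omega_i=1$, $\hat\Omega=I$, the SCAD penalty and no
censoring. Let $b$ be the least squares estimator, and let the two errors be jointly
standard normal with correlation $\varrho\in(-1,1)$. All conditions hold,
$A_n\to A_\omega$, and the printed statistic equals $W_n+o_p(1)$. Here $\bar z=0$,
and \eqref{eq:env} below shows that $-\int m_n\dif M_j\to\eps_j$ in $L^2$. The
limiting variance is therefore $2(1+\varrho)$, as for ordinary least squares,
whereas $B_\omega$ does not involve $\varrho$. The conditions say nothing about
limits involving $\omega_i^2$ or the joint law of the censoring times, which is why
we do not presuppose that $B_n$ converges.

Second, the printed statistic always uses $A_\omega$ and omits the term in $b_2$.
For SCAD it equals $W_n+\sqrt nE_n(b-\beta_0)$, where
$E_n=(A_{\omega,11}-A_{n,11},\ D_{12}-A_{n,12})$. It thus agrees with $W_n$, up to
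$o_p(1)$, when $A_n\to A_\omega$ and $b_2=0$. If $E_n\not\to0$, no single limit law
can hold for all $b$ allowed by (C7). To see this, fix the working matrix and add to
$b$ an independent $N(0,\sigma^2I/n)$ vector. The right side of \eqref{eq:W} is
unaffected, while the printed statistic gains an independent normal term with
covariance $\sigma^2E_nE_n^\top$, and $\sigma$ is arbitrary.

\section{Discussion}\label{sec:4}

The proof uses the cluster structure only through independence of cluster totals.
It needs (C9) only to identify limits, and it gives the explicit remainder
$n^{1/4+2\gamma}$, up to logarithms. Two limitations are shared with \cite{CTCC}.
The weights are nonrandom, so the extra variation caused by outcome-dependent
selection of a subcohort is not part of the theorems. The tail modification is also
retained, and we make no claim about the unmodified equation.

\section*{Appendix}

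In the three lemmas, $V$ is any fixed matrix, so the arrays $\alpha_j$ are bounded
and nonrandom. Set
\[
h=n^{-1/2}\log n,\qquad \eta=n^{-\gamma},\qquad \tau_0=-\log^2n,\qquad
\tau=\sup\{t:r_1(t)\ge c\eta/2\},\qquad J=(\tau_0,\tau].
\]
By (C5), $\tau\ge t_*$ for large $n$. By left continuity, $r_1\ge c\eta/2$ on $J$.
The density $f$ is bounded because $f'$ is integrable. Since $r_1=O(S)$ and
$h=o(\eta)$, it follows that $1/S(\tau+3h)=O(1/\eta)$. By Chebyshev's inequality,
the length $L$ of $J$ is $O(\eta^{-1/2})$.

Let $b$ range over $\mathcal B=\{b:C_0\|b-\beta_0\|\le h\}$ and put
$\delta_j=X_j(b-\beta_0)$. Then $|\delta_j|\le h$, $N_j^b(t)=N_j(t+\delta_j)$ and
$R_j^b(t)=R_j(t+\delta_j)$. Define
\[
M_\alpha^b(t)=\sum_j\omega_j\alpha_jM_j(t+\delta_j).
\]
We write $x\lesssim y$ if there is a constant $\kappa$ such that, with probability
tending to one, $\|x\|\le y\log^\kappa n$ simultaneously for all $b\in\mathcal B$
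and all time arguments under consideration. Independence of $T_j$ and $C_j$ gives
\begin{equation}\label{eq:mean}
\E N_j(t)=\E H(t\wedge e_j)=\int_{-\infty}^tG_j\dif F .
\end{equation}

\begin{lemma}\label{lem1}
Let $\hat m(t)=\int_t^\infty\hat\rho(u)\{\hat S(u)/\hat S(t)\}\dif u$. For every $b$,
\[
U_n(b)=-\sum_j\omega_j\int\hat m\,(z_j-\hat z)\dif N_j^b .
\]
\end{lemma}

\begin{lemma}\label{lem2}
For $s,t\in[\tau_0,\tau+h]$ with $|s-t|\le h$,
\[
\hat r_\alpha(t)-r_\alpha(t)\lesssim h,\qquad M_\alpha^b(t)\lesssim n^{1/2},\qquad
M_\alpha^b(t)-M_\alpha^{\beta_0}(s)\lesssim n^{1/4}.
\]
\end{lemma}

\begin{lemma}\label{lem3}
(a) The integrands of $A_n$ are dominated by one integrable function. The $\psi_i$
are independent with mean zero, and $\|\psi_i\|^2$ is uniformly integrable over $i$
and $n$.

\noindent(b) $U_n(b)-\sum_i\psi_i+nA_n(b-\beta_0)\lesssim n^{1/4+2\gamma}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem1}]
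Beyond the largest residual, $\hat\rho=0$. For $u$ below it, $\hat S(u)>0$ and
\[
\frac{\hat P_j(u)}{\hat S(u)}=\frac{1-N_j^b(u)}{\hat S\{u\wedge e_j(b)\}}
=1-\int_{(-\infty,u]}\frac{\mathrm dN_j^b-R_j^b\dif\hat H}{\hat S}.
\]
The last two expressions are step functions that start at $1$, and they have the
same jumps because $\mathrm d(1/\hat S)=\mathrm d\hat H/\hat S$. Multiply by
$\omega_jz_j$ and sum, using $\sum_j\omega_jz_j=0$ and
$\sum_j\omega_jz_jR_j^b\dif\hat H=\hat z\sum_j\omega_j\dif N_j^b$. Then multiply by
$\hat\rho(u)\hat S(u)$ and integrate in $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
By linearity we may take $\alpha_j$ scalar and nonnegative. Let $\phi_j(t)$ be one
of the nondecreasing functions $1-R_j(t)$, $N_j(t)$, $H(t\wedge e_j)$. Each is
bounded by $O(\log n)$ for $t\le\tau+3h$. By (C4), \eqref{eq:mean} and boundedness
of $f$,
\begin{equation}\label{eq:inc}
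\sum_j\E\{\phi_j(t+\delta_j+v)-\phi_j(t+\delta_j-v)\}=O(nv)
\qquad(v\to0,\ nv\to\infty),
\end{equation}
uniformly in $t\in\mathbb R$ and $b\in\mathcal B$. Let $\Phi(t,b)$ be
$\sum_j\omega_j\alpha_j\phi_j(t+\delta_j)$ minus its mean. We have
$\E M_\alpha^b=0$ by \eqref{eq:mean} and $\E\hat r_\alpha-r_\alpha=O(h)$ by
\eqref{eq:inc}. It therefore suffices to show
\begin{equation}\label{eq:Phi}
\Phi(t,b)\lesssim n^{1/2},\qquad \Phi(t,b)-\Phi(s,\beta_0)\lesssim n^{1/4}.
\end{equation}

Bernstein's inequality states that a sum of independent centered variables, each
bounded by $\kappa$ and with total variance at most $\sigma^2$, exceeds $x$ in
absolute value with probability at most $2\exp\{-x^2/(2\sigma^2+\kappa x)\}$. Fix
$b$ and $s,t\in[\tau_0-h,\tau+2h]$ with $|s-t|\le2h$. Both expressions in
\eqref{eq:Phi} are sums of $n$ independent cluster totals, with
$\kappa=O(\log n)$. For the first, $\sigma^2=O(n\log^2n)$. For the second,
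$\sigma^2=O(nh\log n)$, by \eqref{eq:inc} with $v=3h$ and the bound
$\E\xi^2\le\sup|\xi|\,\E|\xi|$. Take $x=n^{1/2}\log^2n$ and $x=n^{1/4}\log^2n$,
respectively. The probabilities are then smaller than every power of $1/n$. So
\eqref{eq:Phi} holds simultaneously at the polynomially many such points for which
$s$, $t$ and the coordinates of $b-\beta_0$ are multiples of $n^{-3/4}$.

For general $(t,b)$, round $b$ toward $\beta_0$ to a grid point $b'$, with shifts
$\delta_j'$. Choose grid points $t_\pm=t+O(n^{-3/4})$ such that
$t_-+\delta_j'\le t+\delta_j\le t_++\delta_j'$ for all $j$. Monotonicity and
\eqref{eq:inc} give
\[
\Phi(t_-,b')-O(n^{1/4})\le\Phi(t,b)\le\Phi(t_+,b')+O(n^{1/4}).
\]
Applying this to both $(t,b)$ and $(s,\beta_0)$ proves \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3} (a)]
Let $\eps\sim F$ and $m(t)=\E(\eps-t\mid\eps>t)=\int_t^\infty S(u)\dif u/S(t)$, so
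that $0\le m_n\le m$. Hardy's inequality is
$\int_0^1(v^{-1}\int_0^vg)^2\dif v\le4\int_0^1g^2$. With $v=S(t)$, it shows that
$t\mapsto\E\{g(\eps)\mid\eps>t\}$ lies in $L^2(F)$ whenever $g$ does. The choices
$g(t)=t$ and $g=-f'/f$ give $m,\lambda\in L^2(F)$. The integrand of $A_n$ is bounded
by a constant times
\[
mS|\lambda'|=m\,|f'/f+\lambda|\,f,
\]
which is integrable by the Cauchy--Schwarz inequality. Next, $m'=m\lambda-1$ gives
\begin{equation}\label{eq:env}
\int_{-\infty}^tm\dif H=m(t)+t-\E\eps .
\end{equation}
Hence $\|\psi_i\|$ is bounded by a constant times
$\sum_k\{m(\eps_{ik})+|\eps_{ik}|+1\}$, whose terms have one fixed square
integrable law. Finally, $\E\psi_i=0$ by \eqref{eq:mean}, and $\psi_i$ depends only
on the data of cluster $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3} (b)]
We first restrict all integrals to $J$. With probability tending to one, every
$N_j^b(\tau_0)$ is zero by (C3), while Lemma~\ref{lem2} and monotonicity give
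$\hat r_1\ge c\eta/4$ on $J$ and $\hat\rho=\rho=0$ to the right of $J$. The integral
in Lemma~\ref{lem1} is then over $J$. Since $m(t)=O(|t|)$ as $t\to-\infty$, (C3)
makes $H(\tau_0)$ and $\int_{-\infty}^{\tau_0}m^2\dif F$ smaller than every power of
$1/n$. By \eqref{eq:mean} and Cauchy--Schwarz, the parts of $\sum_i\psi_i$ and
$nA_n$ outside $J$ are $o_p(1)$.

We have $\lambda'=f'/S+f^2/S^2$ and $\lambda''=f''/S+3ff'/S^2+2f^3/S^3$. Also $f$ is
bounded, $f'$ and $f''$ are integrable, and
$\int_{-\infty}^tfS^{-k-1}\le S(t)^{-k}$ for $k=1,2$. So the integrals of
$|\lambda'|$ and $|\lambda''|$ up to $\tau+h$ are $O(\eta^{-1})$ and
$O(\eta^{-2})$. Expand $\lambda(t+\delta_j)$ to first order in
$\mathrm dN_j^b(t)=\mathrm dM_j(t+\delta_j)+R_j^b(t)\lambda(t+\delta_j)\dif t$. The
error is at most $h\int_{t-h}^{t+h}|\lambda''|$. For $\alpha=1$ and $\alpha=z$ we
obtain, on $J$,
\begin{equation}\label{eq:dec}
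\sum_j\omega_j\alpha_j\dif N_j^b=\mathrm dM_\alpha^b
+\{n\hat r_\alpha\lambda+n\hat r_{\alpha X}(b-\beta_0)\lambda'+\zeta_\alpha\}\dif t,
\qquad \int_J\|\zeta_\alpha\|=O(nh^2\eta^{-2})\lesssim\eta^{-2}.
\end{equation}
Let $\|g\|_v$ be the supremum of $|g|$ plus its total variation on $J$. We shall use,
coordinate by coordinate, the integration by parts bound
\begin{equation}\label{eq:ibp}
\Bigl|\int_{(\tau_0,t]}g\dif M\Bigr|\le2\|g\|_v\sup_{[\tau_0,\tau]}|M|,
\qquad t\in J.
\end{equation}
It remains valid when $g$ and $M$ have common jumps, since the level sets of the
monotone parts of $g$ are intervals, on which $\mathrm dM$ has mass at most
$2\sup|M|$ in absolute value.

\emph{(i) Crude bounds for the integrands.}
Take $\alpha=1$ in \eqref{eq:dec}, divide by $n\hat r_1$ and integrate. The function
$1/\hat r_1$ is monotone and $O(1/\eta)$, and $\hat r_X/\hat r_1$ is bounded. By
\eqref{eq:ibp} and Lemma~\ref{lem2}, on $J$,
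\[
\hat H-H\lesssim n^{-1/2}\eta^{-1}+h\eta^{-1}+n^{-1}\eta^{-3}\lesssim h/\eta .
\]
As $H$ is continuous and $O(\log n)$ on $J$, the jumps of $\hat H$ are
$\lesssim h/\eta$ and their sum is $\lesssim1$. Since $|\log(1-x)+x|\le x^2$ for
$0\le x\le1/2$, we get $\log(\hat S/S)\lesssim h/\eta$. Lemma~\ref{lem2} also gives
$\hat\rho-\rho\lesssim h/\eta$ and $\hat z-\bar z\lesssim h/\eta$. The integrands
defining $\hat m$ and $m_n$ thus lie in $[0,1]$ and differ by $\lesssim h/\eta$.
For $(\hat g,g)$ equal to $(\hat m,m_n)$ or $(\hat m\hat z,m_n\bar z)$, we conclude
that
\begin{equation}\label{eq:g}
\hat g,\,g\lesssim L,\qquad \hat g-g\lesssim Lh/\eta,\qquad
\|\hat g\|_v+\|g\|_v\lesssim L/\eta .
\end{equation}
For the last bound, $\hat m$ is the product of the monotone functions
$1/\hat S\lesssim1/\eta$ and $\int_t^\tau\hat\rho\hat S\le L$, and
$\hat z=\hat r_z\cdot(1/\hat r_1)$ is bounded with variation $O(1/\eta)$. Apply the
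product rule for variation, using $\hat m\le L$. The same reasoning applies to $g$.

\emph{(ii) The linear term.}
Insert \eqref{eq:dec} into Lemma~\ref{lem1}. The terms in $\lambda$ cancel exactly,
because $\hat r_z=\hat z\hat r_1$. This leaves
\begin{equation}\label{eq:four}
\begin{split}
U_n(b)={}&-\int_J\hat m\dif M_z^b+\int_J\hat m\hat z\dif M_1^b\\
&-n\int_J\hat m(\hat r_{zX}-\hat z\hat r_X)\lambda'\dif t\,(b-\beta_0)
-\int_J\hat m(\zeta_z-\hat z\zeta_1)\dif t .
\end{split}
\end{equation}
The fourth term is $\lesssim L\eta^{-2}$. By \eqref{eq:g} and Lemma~\ref{lem2},
replacing the integrand of the third term by that of $A_n$ costs
$\lesssim nh\cdot(Lh/\eta)\cdot\eta^{-1}\lesssim L\eta^{-2}$. Both errors are
$\lesssim n^{1/4+2\gamma}$.

\emph{(iii) The random term.}
For $\alpha=1$ or $z$, let $\bar M(t)=h^{-1}\int_t^{t+h}M_\alpha^{\beta_0}(s)\dif s$.
By Lemma~\ref{lem2}, each of $M_\alpha^b-\bar M$, $M_\alpha^{\beta_0}-\bar M$ and
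$h\bar M'$ is $\lesssim n^{1/4}$ on $[\tau_0,\tau]$. By \eqref{eq:ibp} and
\eqref{eq:g},
\begin{align*}
\int_J\hat g\dif M_\alpha^b-\int_Jg\dif M_\alpha^{\beta_0}
&=\int_J\hat g\dif(M_\alpha^b-\bar M)-\int_Jg\dif(M_\alpha^{\beta_0}-\bar M)
+\int_J(\hat g-g)\bar M'\dif t\\
&\lesssim n^{1/4}(L+L^2)/\eta\lesssim n^{1/4+2\gamma}.
\end{align*}
Up to this error, the first two terms of \eqref{eq:four} equal
$-\int_Jm_n\dif M_z^{\beta_0}+\int_Jm_n\bar z\dif M_1^{\beta_0}
=\sum_i\psi_i+o_p(1)$. This proves (b).

Finally, consider the version of $\hat S$ used in \cite{CTCC}. By Lemma~\ref{lem2},
the jumps of $M_1^b$ on $J$ are $\lesssim n^{1/4}$, so those of $\hat H$ are
$\lesssim n^{-3/4}/\eta$. Under either version, $\log\hat S+\hat H$ is at most of
this order. The two resulting values of \eqref{eq:U} therefore differ by
$\lesssim n^{1/4}L/\eta$, and (b) holds for both.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th1}}]
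The initial estimator lies in $\mathcal B$ with probability tending to one. Since
$\gamma<1/8$, Lemma~\ref{lem3} gives $U_n(b)=O_p(\sqrt n)$ for every fixed $V$, in
particular for each of the $K^2$ matrix units. As $U_n$ is linear in $V$, replacing
$\hat\Omega^{-1}$ by $\bar\Omega^{-1}$ changes it by $o_p(\sqrt n)$. Hence
\begin{equation}\label{eq:lin}
n^{-1}U_n(\beta,b)=g_n-\hat D(\beta-\beta_0),\qquad
g_n=\frac1n\sum_i\psi_i-(A_n-D)(b-\beta_0)+o_p(n^{-1/2})=O_p(n^{-1/2}),
\end{equation}
where $g_n$ does not depend on $\beta$. Let $\hat v$ minimize
\[
\tfrac12v^\top\hat Dv-g_n^\top v+\sum_{l=1}^pp_{\lambda_n}(|\beta_{0l}+v_l|)
\]
over a small fixed closed ball about $0$, and compare it with $v=0$. The penalties
with $l>d$ cannot decrease. By (P3), the others decrease by at most
$\|q_{01}\|\|\hat v\|+o(1)\|\hat v\|^2$. Since $D$ is positive definite,
$\|\hat v\|=O_p(\|g_n\|+\|q_{01}\|)=O_p(a_n)$. As $a_n\to0$, the minimizer is
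interior with probability tending to one. Its first-order conditions are then
\eqref{eq:sol} for $\hat\beta=\beta_0+\hat v$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th2} (1) and (2)}]
By \eqref{eq:lin}, $n^{-1/2}U_n(\hat\beta,b)=O_p(1)$. If $\hat\beta_l\ne0$ for some
$l>d$, then \eqref{eq:sol} gives
$\sqrt np'_{\lambda_n}(|\hat\beta_l|)=n^{-1/2}|U_{nl}(\hat\beta,b)|$. The left side
tends to infinity in probability by (P2), so this event has probability tending to
zero. This proves (1). By consistency, $\hat\beta_l\ne0$ for all $l\le d$ with
probability tending to one, and (2) is then a restatement of \eqref{eq:sol}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th2} (3)}]
By (1), (2) and (P3), the first $d$ coordinates of \eqref{eq:lin} give
\[
g_{n,1}=(D_{11}+\Lambda_{11})(\hat\beta_1-\beta_{10})+q_{01}+o_p(n^{-1/2}).
\]
Substituting the expression for $g_n$ and rearranging yields \eqref{eq:W}. By
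Lemma~\ref{lem3}(a), $A_n$ and $B_n$ are bounded, and the independent centered
vectors $n^{-1/2}\psi_i$ satisfy the Lindeberg condition. Their sum therefore tends
to $N(0,B)$ whenever $B_n\to B$.

Under the last hypothesis of (3), $r_1\to\Gamma_0S>0$ on $\{S>0\}$. Hence $\rho\to1$
and $m_n\to m$ there, while
$(r_{zX}-\bar zr_X)/S\to\Gamma_2^\omega-\Gamma_1^\omega\Gamma_1/\Gamma_0$. Dominated
convergence, justified by Lemma~\ref{lem3}(a), gives $A_n\to A_\omega$.
\end{proof}

\end{document}
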